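\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{AS}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\pf}{\noindent{\bf Proof:~}}
\newcommand{\fin}{\hfill$\blacktriangleleft$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tW}{\widetilde{\mathcal{W}}}
\newcommand{\OBS}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Affine rigidity of invertible ODE models with time varying parameters in a large analytic basis, and its application in viral dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time varying parameter of an ODE model is an arbitrary function in theory. In estimation, and in common identifiability tests, it is a combination of finitely many basis functions. This paper asks which ambiguities of the model survive this replacement.
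Consider an analytic model with $n$ state components, constant parameters included, and any basis of at least $20n+2$ analytic functions. We prove that, for almost all true coefficients, every left invertible trajectory that uses the basis and gives the true outputs is affinely related to the true one. This means that, near a suitable instant, one linear filter compensates all perturbations of the time varying parameters that vanish there to order $n+1$, including those outside the basis.
Neither the model nor the basis has to be generic. The threshold cannot be lowered to $n$, and invertibility cannot be dropped.
We deduce a sufficient rank condition for local identifiability that does not mention the basis.
Two models known to be unidentifiable (HIV and Covid-19) become generically identifiable, globally and locally respectively, in every sufficiently large analytic basis. For the HIV model, the viral load alone then determines the infection rate.
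\end{abstract}

\section{Introduction}\label{SecIntro}

Many Ordinary Differential Equation (ODE) models contain rates that change in an unknown way, such as an infection rate under treatment. Before such a model is fitted, one wants to know whether its outputs determine these rates and the constant parameters.

We call a {\it competitor} any trajectory of the model, with its own parameters, that produces the true outputs. We call the problem {\it unrestricted} when the time varying parameters may be any analytic functions. We speak of identifiability {\it in a basis} when both the true and the competing parameters are linear combinations of finitely many given functions.

Martinelli \cite{Mar23} studied the unrestricted problem by means of unknown input observability \cite{IF22}. For an HIV model and a Covid-19 model he exhibited continuous transformations that send the true trajectory to competitors. The HIV model had previously been classified as identifiable \cite{Miao11}. Later work on unrestricted unknowns includes a normal form \cite{Mar26} and a theory for unknown functions of the state \cite{Loman26}.

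In \cite{Mar23}, the true infection rate is a constant plus a cosine, while the transformed rates are quotients that involve the whole state. They have no reason to stay in the class of functions from which the true rate was taken. This raises the question studied here: {\it which of these transformations survive when the time varying parameters are expanded in a basis?} One might expect a rich basis to reproduce the unrestricted answer. The rank test of \cite{Villa19}, for instance, is often run with polynomial unknown inputs as a guide to the general case \cite{MV20}.

Restrictions of this kind are known to restore identifiability in some cases. The closest results known to us have one of the following limitations:

\begin{itemize}
\item They concern one class of models, as for phylogenetic birth--death models with piecewise polynomial rates \cite{LT23}.
\item They concern a bilinear problem and a generic basis, as in blind deconvolution \cite{LLB16}. Polynomial and trigonometric bases are not generic.
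\item They are computations for one model and one polynomial degree at a time \cite{Villa19,MV20}.
\end{itemize}

This paper makes three contributions:

\begin{enumerate}
\item A rigidity theorem for analytic models and arbitrary analytic bases. Once the basis has $20n+2$ elements, for almost all true coefficients, every invertible competitor in the basis is affinely related to the true trajectory (Theorem \ref{ThRigid}). The competitor need not be close to the true trajectory.
\item A sufficient rank condition for invertible models. One computation establishes generic local identifiability in all sufficiently large analytic bases (Theorem \ref{ThRank}).
\item The generic identifiability of the two viral models of \cite{Mar23} in all sufficiently large analytic bases, global for HIV and local for Covid-19 (Theorems \ref{ThHIV} and \ref{ThCovid}). Hence the answer obtained in a basis need not approach the unrestricted answer as the basis grows.
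\end{enumerate}

The mathematical antecedent of the first contribution is Svirshchevskii's theorem: a space of functions that is invariant under a nonlinear scalar ordinary differential operator of order $k$ has dimension at most $2k+1$ \cite{Svi95,GS07}. That theorem does not apply to our problem. The map from the true parameter to the competing one has an internal state, and the initial value of this state may depend on the entire true parameter. Proposition \ref{PropCore} extends the principle to such maps, with a larger constant.

Section \ref{SecBasic} fixes the setting and Section \ref{SecMain} states the general results. Sections \ref{SecHIV} and \ref{SecCovid} treat the viral models. Section \ref{SecSharp} tests the hypotheses on examples, and Section \ref{SecConclusion} concludes. The longer proofs are in the appendix.

\section{Problem and basic assumptions}\label{SecBasic}

On a compact time interval $\I$ with left endpoint $0$, consider
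\begin{equation}\label{EqModel}
\dot x=f(t,x,w),\qquad y=h(t,x,w).
\end{equation}
The state $x\in\R^n$ includes the unknown constant parameters, and $w\in\R^m$ collects the time varying ones. Known analytic inputs are part of the explicit dependence on $t$.

\begin{AS}\label{As1}
The maps $f$ and $h$ are real analytic on $\I\times\mathcal D$, where $\mathcal D\subseteq\R^n\times\R^m$ is open and connected.
\end{AS}

\begin{AS}\label{As2}
$\W$ and $\tW$ are linear spaces of real analytic functions on $\I$, of finite dimensions $d\ge1$ and $\tilde d\ge1$.
\end{AS}

Both assumptions are in force throughout. The true parameter will lie in $\W^m$ and the competing one in $\tW^m$. The main case is $\tW=\W$. A link function, such as an exponential that enforces positivity, can be absorbed in $f$ and $h$.

A {\it trajectory} is an analytic solution $(x,w):\I\to\mathcal D$. The pairs $(x(0),w)\in\R^n\times\W^m$ that generate a trajectory form an open set. ``Almost every'' refers to Lebesgue measure on this set, or on its slice when $x(0)$ is fixed. A component of $x$ or $w$ is {\it locally identifiable in $\W$} if almost every pair has a neighbourhood in which all its competitors agree with it on that component.

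We write $j^kw=(w,\dot w,\ldots,w^{(k)})$. A germ $u$ at $t_1$ has {\it order at least $N$} if $u=O((t-t_1)^N)$. The symbol $\Delta$ denotes a first order variation.

\section{General results on identifiability in a basis}\label{SecMain}

\subsection{Basic concepts}

\subsubsection{Invertibility}
Differentiation of the output gives $y^{(k)}=H_k(t,x,j^kw)$. Set
\[
J_k=\frac{\partial(H_0,\ldots,H_k)}{\partial(j^kw)}.
\]

\begin{df}
A trajectory is invertible if, at some time,
\begin{equation}\label{EqInv}
\operatorname{rank}J_n>(n+1)(m-1).
\end{equation}
The model is invertible if (\ref{EqInv}) holds at a generic point.
\end{df}

This is a rank form of classical left invertibility \cite{SM69,DGM89}. It concerns the recovery of $w$ when the initial state is {\it known}, so it is much weaker than identifiability. For $m=1$ it only says that $J_n\ne0$.

\subsubsection{Affinely related trajectories}
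A {\it linear filter} at $t_1$ is a map $u\mapsto\Lambda u$ of the form
\[
\begin{aligned}
\dot\zeta&=A(t)\zeta+B(t)\,j^nu,\qquad \zeta(t_1)=0,\\
\Lambda u&=C(t)\zeta+E(t)\,j^nu,
\end{aligned}
\]
with $\zeta\in\R^{2n}$ and coefficients analytic near $t_1$.

\begin{df}\label{DfAffine}
Two trajectories $(x,w)$ and $(\tilde x,\tilde w)$ are affinely related if there are an interior time $t_1$ and a linear filter $\Lambda$ with the following property. For every analytic germ $u$ of order at least $n+1$ at $t_1$, the solution from $x(t_1)$ driven by $w+u$ and the solution from $\tilde x(t_1)$ driven by $\tilde w+\Lambda u$ have the same output near $t_1$.
\end{df}

The equality of the outputs is exact, not only true to first order in $u$. The definition involves no basis.

\subsection{Competitors in a large basis}

\begin{theorem}\label{ThRigid}
Suppose that
\begin{equation}\label{EqThreshold}
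2d-\tilde d\ge 20n+2,
\end{equation}
and fix any initial state $x(0)$. For almost every $w\in\W^m$, every invertible competitor $(\tilde x,\tilde w)$ with $\tilde w\in\tW^m$ is affinely related to $(x,w)$.
\end{theorem}

\pf See Appendix \ref{AppRigid}.\fin

For $\tW=\W$ the condition is $d\ge20n+2$. It does not depend on the number of time varying parameters or of outputs.

\subsection{A rank condition that does not depend on the basis}

Let the model be invertible. Let $K$ be the field of fractions of the polynomials in $\dot w,\ddot w,\ldots$ whose coefficients are analytic on $\I\times\mathcal D$. Let $D$ be the total time derivative along (\ref{EqModel}). Linear elimination gives an identity
\begin{equation}\label{EqChi}
\Delta w=\chi\,\Delta x+\sum_{k=0}^nM_k\,\Delta y^{(k)},
\end{equation}
where the matrices $\chi$ and $M_k$ depend on $(t,x,j^nw)$ (Lemma \ref{LmInv}). Choose $\ell\le n$ such that $\chi$ only depends on $(t,x,j^\ell w)$. For a row $R\in K^n$ set
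\[
\nabla R=DR+R\,(f_x+f_w\chi).
\]

Let $\OBS$ be the span over $K$ of the rows of $\nabla^k(h_x+h_w\chi)$, $k\ge0$. Its annihilator $\OBS^\bot$ consists of the state variations that can be hidden by an unrestricted variation of $w$. Let $\A$ be the smallest $\nabla$-invariant subspace that contains $\OBS$ and the rows of
\begin{equation}\label{EqHess}
\frac{\partial^2(\nabla^k\chi)}{\partial w_i^{(a)}\,\partial w_j^{(b)}},\qquad k\ge0,\quad a,b\ge\ell,\quad 1\le i,j\le m.
\end{equation}

\begin{theorem}\label{ThRank}
Let the model be invertible and $d\ge16n+4\ell+2$. If $dx_i\in\A$, then $x_i$ is locally identifiable in $\W$. If the $j^{th}$ row of $\chi$ belongs to $\A$, then $w_j$ is locally identifiable in $\W$. In particular, if $\dim\A=n$, the state and all the parameters are locally identifiable in $\W$.
\end{theorem}

\pf See Appendix \ref{AppRank}.\fin

\begin{rem}
The condition is sufficient, so it can be verified with any finite selection of the rows (\ref{EqHess}). We do not claim that it is necessary, since a given basis may also exclude affine ambiguities.
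\end{rem}

\begin{rem}\label{RemFragile}
Identifiability gained in this way can be very fragile. Take a trajectory and an unrestricted competitor with different constant parameters. Analytic functions on $\I$ are approximated by polynomials of degree less than $d$ with an error exponentially small in $d$. By Gronwall's inequality, the two approximations give exponentially close outputs, while the constant parameters remain a fixed distance apart.
\end{rem}

\section{HIV infection}\label{SecHIV}

The model of \cite{Miao11,Mar23} is
\begin{equation}\label{EqHIV}
\left\{\begin{aligned}
\dot T_U&=\lambda-\rho T_U-\eta T_UV\\
\dot T_I&=\eta T_UV-\delta T_I\\
\dot V&=N\delta T_I-cV\\
y&=[V,\;T_U+T_I].
\end{aligned}\right.
\end{equation}
Here $T_U$ and $T_I$ are the uninfected and infected cells, $V$ is the viral load, and $w=\eta(t)$ is the infection rate. The domain $\mathcal D$ is defined by the positivity of $T_U$, $V$ and the constants $\lambda,\rho,\delta,N,c$. In the unrestricted problem, $\eta$, $\delta$ and $N$ are unidentifiable \cite{Mar23}.

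\subsection{Global identifiability in a large basis}

\begin{theorem}\label{ThHIV}
Let $d\ge74$ and fix any initial state and constants. For almost every $\eta\in\W$, the following holds for all trajectories with $\tilde\eta\in\W$.
\begin{enumerate}
\item If $\tilde V=V$, then
\[
\tilde\eta=\eta,\quad\tilde\rho=\rho,\quad\tilde N\tilde\delta\tilde\lambda=N\delta\lambda,\quad\{\tilde\delta,\tilde c\}=\{\delta,c\}.
\]
\item If both outputs agree, then the two trajectories coincide.
\end{enumerate}
\end{theorem}

\pf See Appendix \ref{AppHIV}.\fin

The first statement cannot be improved. The remaining ambiguities are a rescaling of the cell counts and the exchange of $\delta$ and $c$, and they are present even when $\eta$ is known (see (\ref{EqHIVred})). In the unrestricted problem, by contrast, the viral load determines no parameter: any nearby constants are compensated by (\ref{EqHIVcomp}).

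\subsection{Comparison with the polynomial rank test}

With both outputs, a local statement holds in every dimension, by an elementary argument.

\begin{prop}\label{PropHIV}
For any $\W$, the differential of $(x(0),\eta)\mapsto y$ is injective at almost every point of the connected component of its domain that contains the data with $x(0)>0$ and $\eta\ge0$.
\end{prop}

\pf By analyticity, one point of injectivity suffices. With $T=T_U+T_I$ and $\kappa=(\delta-\rho)/(N\delta)$, every trajectory satisfies
\[
\dot T=\lambda-\rho T-\kappa(\dot V+cV).
\]
Take $\eta=0$ and a generic positive $x(0)$. Then $1,T,V,\dot V$ span the same space as $1,e^{-\rho t},e^{-\delta t},e^{-ct}$, and so they are independent. A variation with $\Delta y=0$ therefore fixes $\lambda,\rho,\kappa,c$, and also $(\delta-\rho)T_I=\kappa(\dot V+cV)$. The second equation of (\ref{EqHIV}) then gives
\[
\Delta\eta=\frac{T_I}{T_UV}\,\Delta\delta .
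\]
Now $T_U=\lambda/\rho+se^{-\rho t}$, where $s$ can be varied without changing $T_I$ or $V$. Distinct values of $s$ give linearly independent functions $T_I/(T_UV)$, so at most $d$ of these lie in $\W$. For the other values, $\Delta\eta\in\W$ forces $\Delta\delta=0$, and the whole variation vanishes.\fin

In \cite{MV20}, the rank test is applied to (\ref{EqHIV}) with $\eta$ a polynomial of degree $0$, $1$ or $5$. By Proposition \ref{PropHIV}, no choice of the degree could reveal the unidentifiability found in \cite{Mar23}.

\section{SEIAR model of Covid-19}\label{SecCovid}

The second model of \cite{Mar23} is
\begin{equation}\label{EqCovid}
\left\{\begin{aligned}
\dot S&=-\beta S(I+A)\\
\dot E&=\beta S(I+A)-\gamma E\\
\dot I&=\gamma pE-\mu_1I\\
\dot A&=\gamma(1-p)E-\mu_2A\\
\dot R&=\mu_1I+\mu_2A\\
y&=[I,\;A,\;S+E+R].
\end{aligned}\right.
\end{equation}
We have $w=\beta(t)$ and $n=9$, and we take all the state components positive. In the unrestricted problem, $\beta$ and $\gamma$ are unidentifiable.

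\begin{theorem}\label{ThCovid}
If $d\ge146$, the state and all the parameters of (\ref{EqCovid}) are locally identifiable in $\W$.
\end{theorem}

\pf The coefficient of $\beta$ in $\ddot I$ is $\gamma pS(I+A)$. Hence the model is invertible, and $\chi=-\partial_x\ddot I/\partial_\beta\ddot I$ has $\ell=0$.

Along a generic trajectory, the relation
\[
(1-p)(\dot I+\mu_1I)=p(\dot A+\mu_2A)
\]
shows that a variation with $\Delta y=0$ fixes $p,\mu_1,\mu_2$, and therefore $\gamma E$. It also fixes the three outputs. Thus $\dim\OBS^\bot\le2$. The two generators found in \cite{Mar23} are
\[
\xi_1=\partial_S-\partial_R,\qquad \xi_2=E\partial_S-E\partial_E+\gamma\partial_\gamma .
\]
Substitution shows that they solve the variational equations with $\Delta y=0$ and with $\Delta\beta$ equal to
\[
\chi\xi_1=-\frac{\beta}{S},\qquad
\chi\xi_2=\frac{\gamma E}{S(I+A)}-\frac{E+S}{S}\beta .
\]
Consequently $(\nabla r)\xi_i=D(r\xi_i)$ for every row $r$.

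The coefficients of $\beta^2$ in $D(\chi\xi_1)$ and $D(\chi\xi_2)$ are $-(I+A)/S$ and $-(E+S)(I+A)/S$. Since the $\xi_i$ do not depend on $\beta$, a multiple $r$ of $\partial_\beta^2\nabla\chi$ takes the values $(1,\,E+S)$ on $(\xi_1,\xi_2)$. The row $\nabla r$ takes the values $(0,\,-\gamma E)$. Both rows belong to $\A$, so $\dim\A=9$, and Theorem \ref{ThRank} applies.\fin

\section{Role of the hypotheses}\label{SecSharp}

In the following examples $\theta$ is a constant parameter, and $\mathcal P_d$ is the space of polynomials of degree less than $d$.

\subsubsection{Filters with memory can survive}
Let $\dot x_1=-x_1+w$ and $y=w+\theta x_1$, with $\theta>0$ and $w\in\mathcal P_d$. Then $x_1=q+se^{-t}$ with $q\in\mathcal P_d$. For any $\tilde\theta>0$, solve $(D+1+\tilde\theta)\tilde q=(D+1+\theta)q$ in $\mathcal P_d$. The pair $\tilde w=(D+1)\tilde q$, $\tilde x_1=\tilde q+(\theta/\tilde\theta)se^{-t}$ is a competitor. So $\theta$ is unidentifiable for every $d$.

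\subsubsection{The threshold must exceed $n$}
Let $x_1^{(n)}=0$, $y=w^2+x_1^2$ and $\W=\tW=\mathcal P_n$, with $x_1\not\equiv0$. Every rotation of $(w,x_1)$ gives a competitor. If it is affinely related to the true trajectory, the terms of degree one and two in $u$ give $\tilde w\Lambda u=wu$ and $(\Lambda u)^2=u^2$. Hence $\tilde w^2=w^2$. For all but finitely many angles this fails and the competitor is invertible.

\subsubsection{The factor $2$ in (\ref{EqThreshold}) is optimal}
Let $y=[w_1,\;w_2+\theta w_1^2]$, $\W=\mathcal P_d$ and $\tW=\mathcal P_{2d-1}$. The nonaffine transformation $\tilde w_2=w_2+(\theta-\tilde\theta)w_1^2$ survives for every $d$.

\subsubsection{Invertibility is needed}
Let $y=\theta+w_1w_2$ and $\W=\tW=\mathcal P_{2k+1}$. The polynomial $w_1w_2+\theta-\tilde\theta$ is a product of two real polynomials of degree at most $2k$, so every $\tilde\theta$ has a competitor. For $\tilde\theta\ne\theta$ it is not affinely related to the true trajectory. Otherwise, taking $u=(s_1\phi,s_2\phi)$ and a time with $\phi\ne0$, the irreducible polynomial $(w_1+s_1\phi)(w_2+s_2\phi)+\theta-\tilde\theta$ in $s_1,s_2$ would be a product of two affine factors.

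\subsubsection{The basis cannot be arbitrary}
For $y=w+\theta w^3$ with $\theta>0$, a change of $\theta$ is compensated by a nonaffine function of $w$. This preserves the step functions on any partition.

\section{Conclusion}\label{SecConclusion}

We obtained three results:
\begin{itemize}
\item {\bf First result:} In any analytic basis with at least $20n+2$ elements, for almost all true coefficients, all invertible competitors are affinely related to the true trajectory.
\item {\bf Second result:} For invertible models, one rank computation can certify local identifiability in all these bases.
\item {\bf Third result:} For generic data, the ambiguities of the two viral models of \cite{Mar23} disappear in every sufficiently large analytic basis.
\end{itemize}

A positive test in a basis is therefore not evidence of unrestricted identifiability, however large the basis is, and the identifiability that it detects can be exponentially fragile (Remark \ref{RemFragile}).

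The threshold has the right order in $n$, but we have not optimized its constant, and it exceeds the size of many bases used in practice. Splines and noninvertible competitors are not covered.

\appendix

Appendix \ref{AppLemmas} collects three lemmas. Appendix \ref{AppCore} proves the central proposition, from which the three remaining theorems follow. Its idea is that a quadratic response roughly doubles the order of vanishing of a perturbation, whereas a nonzero element of $\tW$ cannot vanish to order $\tilde d$ at a generic time.

\subsection{Three lemmas}\label{AppLemmas}

\begin{lm}\label{LmLin}
Consider $\dot\zeta=A\zeta+Bj^\ell\phi$, $o=C\zeta+Ej^\ell\phi$, with $\zeta\in\R^s$ and $\phi$ scalar. All functions are analytic germs at $t_1$.

(i) If the coefficient of $\phi^{(\ell)}$ in $o$ is not identically zero, the solutions $(\zeta,\phi)$ with $o=0$ form a space of dimension at most $s+\ell$.

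(ii) Impose $\zeta(t_1)=0$ and let $\phi$ have order at least $\ell$. Then the map $\phi\mapsto o$ is zero or has a kernel of dimension at most $s+\ell$.
\end{lm}

\pf Append $\phi,\ldots,\phi^{(\ell-1)}$ to the state and regard $\phi^{(\ell)}$ as the input. Differentiate $o$ until the input first appears with a coefficient that is not identically zero.

If this happens, as it does at once in (i), then $o=0$ expresses the input as a linear function of the state with meromorphic coefficients. The state then solves a homogeneous linear system of size $s+\ell$, which gives the bound.

If it never happens, every derivative of $o$ is a linear function of the state. In (ii) the state vanishes at $t_1$, so $o=0$.\fin

The next lemma is a form of the classical inversion argument \cite{SM69,DGM89}.

\begin{lm}\label{LmInv}
Suppose that the coefficients of the linearized model lie in a differential field, and that (\ref{EqInv}) holds over this field. Then (\ref{EqChi}) holds, with $\chi$ and $M_k$ rational in the coefficients of $\Delta y,\ldots,\Delta y^{(n)}$.
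\end{lm}

\pf Let $r_k=\operatorname{rank}J_k$ and $r_{-1}=0$. By (\ref{EqInv}), $r_k-r_{k-1}\ge m$ for some $k\le n$.

View the components of $\Delta y,\ldots,\Delta y^{(k-1)}$ as linear forms in $\Delta x,\Delta w,\Delta\dot w,\ldots$ Scan them by increasing order of differentiation, and select a basis $b_1,\ldots,b_{r_{k-1}}$ modulo $\Delta x$. For $i<k$, each component of $\Delta y^{(i)}$ is a combination of $\Delta x$ and the $b_j$ of order at most $i$. Its derivative is a combination of $\Delta x$, $\Delta w$, these $b_j$, and the $\dot b_j$. Also, $\Delta y$ is a combination of $\Delta x$ and $\Delta w$. By induction, $\Delta y,\ldots,\Delta y^{(k)}$ lie in the span of the $\dot b_j$ modulo $\Delta x$ and $\Delta w$.

Thus $J_k$ without its first $m$ columns has rank at most $r_{k-1}\le r_k-m$. The row space of $J_k$ therefore contains the rows of $[\,\mathrm{Id}_m\;0\,\cdots\,0\,]$, which is (\ref{EqChi}).\fin

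A {\it cell} is a connected analytic submanifold with a global chart. The last lemma is a dimension argument of the kind used in \cite{Son02}.

\begin{lm}\label{LmNull}
Let $\mathcal U$ be an open subset of a Euclidean space, $\mathcal Z\subseteq\mathcal U$ the common zero set of a collection of analytic functions, $\mathcal B\subseteq\mathcal Z$, and $\pi:\mathcal U\to\W^m$ analytic. Suppose that, for every cell $\Sigma\subseteq\mathcal Z$ on which $\pi$ is somewhere a submersion, $\mathcal B\cap\Sigma$ lies in the zero set of a nonzero analytic function on $\Sigma$. Then $\pi(\mathcal B)$ is a null set.
\end{lm}

\pf We show by induction on the dimension that $\pi(\mathcal B\cap\Sigma)$ is null for every cell $\Sigma\subseteq\mathcal U$. If $\pi|_\Sigma$ is nowhere a submersion, this is Sard's theorem. Otherwise some nonzero analytic $g$ on $\Sigma$ vanishes on $\mathcal B\cap\Sigma$. This follows from the hypothesis if $\Sigma\subseteq\mathcal Z$, and from the definition of $\mathcal Z$ if not. At every zero of $g$, some partial derivative of $g$, possibly of order zero, vanishes and has a nonzero gradient. The zeros of $g$ are thus covered by countably many cells of smaller dimension.\fin

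\subsection{Rigidity of families}\label{AppCore}

Consider a connected analytic manifold $\Sigma$ and analytic maps
\[
w:\Sigma\to\W^m,\quad v:\Sigma\to\tW^m,\quad z:\I\times\Sigma\to\R^\nu .
\]
We also regard $w$ and $v$ as functions of $(t,\sigma)\in\I\times\Sigma$, and we set $\Gamma(t,\sigma)=(t,z,j^\ell w)$. These data form a {\it family of type $(\nu,\ell)$} if:
\begin{itemize}
\item $w:\Sigma\to\W^m$ is somewhere a submersion;
\item on a dense open subset of $\I\times\Sigma$, the differentials of $\dot z$ and $v$ are combinations of those of the components of $\Gamma$.
\end{itemize}

A point $(t_1,\sigma_1)$ with $t_1$ interior is {\it regular} if the Wronskians of $\W$ and $\tW$ are nonzero at $t_1$, the map $w$ is a submersion at $\sigma_1$, and $\Gamma$ has its maximal rank at $(t_1,\sigma_1)$. Regular points form a dense open set.

By the constant rank theorem, $\Gamma$ maps a neighbourhood of a regular point onto a submanifold $Z$. On this neighbourhood,
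\begin{equation}\label{EqJoint}
\dot z=F(t,z,j^\ell w),\qquad v=\Psi(t,z,j^\ell w),
\end{equation}
with $F$ and $\Psi$ analytic on $Z$. We extend them analytically near $Z$, and denote by $D$ the total derivative along (\ref{EqJoint}). Let $Z^\infty$ be the product of $Z$ with the space of the free variables $w^{(a)}$, $a>\ell$.

\begin{prop}\label{PropCore}
Let $2d-\tilde d\ge8\nu+4\ell+2$. Near a regular point of a family of type $(\nu,\ell)$, the following holds.

(a) $Z=Z_0\times B$, where $B$ is an open ball in the space of $w^{(\ell)}$. For any analytic input, a solution of (\ref{EqJoint}) that starts in $Z$ remains in $Z$ for nearby times. In particular, $D$ is tangent to $Z^\infty$.

(b) On $Z^\infty$, every $D^k\Psi$ is affine in the variables $w^{(a)}$, $a\ge\ell$, with coefficients that are functions on $Z_0$.
\end{prop}

\pf Denote by $e_1,\ldots,e_m$ the standard basis of $\R^m$.

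{\it Step 1: proof of (a).}
Let $g$ be an analytic function that vanishes on $Z$. For each $\phi\in\W$, some tangent vector to $\Sigma$ has $\Delta w=\phi e_j$. Differentiate $\dot z=F(\Gamma)$ and $g(\Gamma)=0$ along these vectors. We obtain $d$ independent solutions with $o=0$ of a system as in Lemma \ref{LmLin}, with $s=\nu$. Since $d>\nu+\ell$, part (i) gives $\partial g/\partial w_j^{(\ell)}=0$ along the trajectory.

This applies at all nearby regular points. Hence the fields $\partial/\partial w_j^{(\ell)}$ are tangent to $Z$, and $Z=Z_0\times B$ after shrinking.

For $b\in B$, let $X_b$ be the vector field on the space of $(t,z,j^{\ell-1}w)$ defined by (\ref{EqJoint}) with $w^{(\ell)}=b$. Through each point $(q,b)\in Z$ passes a member of the family. Its projection lies in $Z_0$ and has velocity $X_b(q)$ at $q$. So every $X_b$ is tangent to $Z_0$, which proves (a).

{\it Step 2: the second variation.}
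Fix a regular point $(t_1,\sigma_1)$ and germs $u_1,u_2$ of order at least $\ell$ at $t_1$. Drive (\ref{EqJoint}) with $w+s_1u_1+s_2u_2$, keeping $z(t_1)$ fixed. Let $Q(u_1,u_2)$ be the mixed derivative of its output at $s_1=s_2=0$. With $U_i=(\zeta_i,j^\ell u_i)$,
\begin{equation}\label{EqSecond}
\begin{aligned}
\dot\zeta_i&=F'U_i, &\zeta_i(t_1)&=0,\\
\dot\zeta_{12}&=F_z\zeta_{12}+F''(U_1,U_2), &\zeta_{12}(t_1)&=0,\\
Q&=\Psi_z\zeta_{12}+\Psi''(U_1,U_2),
\end{aligned}
\end{equation}
where primes denote derivatives with respect to $(z,j^\ell w)$. We claim that $Q=0$.

Set $N=d-4\nu-\ell-1$, so that $2(N-\ell)\ge\tilde d$. If $u_1$ and $u_2$ have order at least $N$, then $U_1$ and $U_2$ have order at least $N-\ell$. Hence $Q(u_1,u_2)$ has order at least $\tilde d$.

Choose a local analytic section of $w:\Sigma\to\W^m$ through $\sigma_1$. It makes $z$ and $v$ analytic functions of $w\in\W^m$. Let $\mathcal V_j$ consist of the $\phi\in\W$ of order at least $N$ for which the derivative of $z(t_1)$ in the direction $\phi e_j$ is zero. Then
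\[
\dim\mathcal V_j\ge d-N-\nu=3\nu+\ell+1 .
\]

Take $u_1\in\mathcal V_ie_i$ and $u_2\in\mathcal V_je_j$. The first derivatives of $z$ in these directions are $\zeta_1$ and $\zeta_2$. Its mixed derivative solves the equation for $\zeta_{12}$, possibly with another initial value. The mixed derivative of $v$ lies in $\tW^m$. Therefore
\[
Q(u_1,u_2)\in\tW^m+\mathcal F,\qquad
\mathcal F=\{\Psi_z\zeta:\ \dot\zeta=F_z\zeta\},
\]
and $\dim\mathcal F\le\nu$. By the Wronskian condition, no nonzero element of $\tW^m$ has order at least $\tilde d$. The elements of $\tW^m+\mathcal F$ of order at least $\tilde d$ thus form a space of dimension at most $\nu$.

It follows that, for fixed $u_1\in\mathcal V_ie_i$, the map $\phi\mapsto Q(u_1,\phi e_j)$ has a kernel of dimension at least $2\nu+\ell+1$. By (\ref{EqSecond}), this map is a system as in Lemma \ref{LmLin}(ii), with state $(\zeta_2,\zeta_{12})\in\R^{2\nu}$. It is therefore zero on all germs of order at least $\ell$. This holds for every $j$.

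Now fix any $u_2$ of order at least $\ell$. We have just shown that $\phi\mapsto Q(\phi e_i,u_2)$ vanishes on $\mathcal V_i$, whose dimension exceeds $2\nu+\ell$. A second application of Lemma \ref{LmLin}(ii) gives $Q=0$.

{\it Step 3: proof of (b).}
The $k^{th}$ derivative of $Q(u_1,u_2)$ at $t_1$ is the Hessian of $D^k\Psi$ in the variables $w^{(a)}$, $a\ge\ell$, applied to the jets of $u_1$ and $u_2$. Step 2 applies at every nearby regular point. Hence:

$(*)$ Above each point of $Z$ there is a point of $Z^\infty$ at which all these Hessians vanish.

For $k=0$ this is (b), because $\Psi$ is a function on $Z$. Suppose that (b) holds for $k-1$. Since $D$ is tangent to $Z^\infty$,
\[
D^k\Psi=\alpha+\sum_{a>\ell}\beta_aw^{(a)},
\]
where $\alpha$ and the $\beta_a$ are functions on $Z$. The mixed blocks $\partial\beta_a/\partial w^{(\ell)}$ of the Hessian are functions on $Z$, so they vanish identically by $(*)$. The only remaining block is then the Hessian of $\alpha$ in $w^{(\ell)}$. It is also a function on $Z$, and it vanishes by $(*)$.\fin

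\subsection{Proof of Theorem \ref{ThRigid}}\label{AppRigid}

Let $\mathcal U$ be the set of the triples $(w,\tilde x(0),\tilde w)\in\W^m\times\R^n\times\tW^m$ for which both trajectories exist and the second is invertible. This set is open, and the trajectories depend analytically on the triple. Let $\mathcal Z$ be defined by $y(t)=\tilde y(t)$ for all $t$. Let $\mathcal B\subseteq\mathcal Z$ correspond to the pairs of trajectories that are not affinely related, and let $\pi$ be the projection on $w$. We verify the hypothesis of Lemma \ref{LmNull}.

Let $\Sigma\subseteq\mathcal Z$ be a cell on which $\pi$ is somewhere a submersion. Set $z=(x,\tilde x)$ and $v=\tilde w$. Apply Lemma \ref{LmInv} to the second trajectory, over the field of meromorphic functions on $\I\times\Sigma$. On a dense open set, $d\tilde w$ is a combination of $dt$, $d\tilde x$ and $d\tilde y^{(k)}$, $k\le n$. Moreover $\tilde y^{(k)}=H_k(t,x,j^kw)$. Hence we have a family of type $(2n,n)$, and (\ref{EqThreshold}) is the hypothesis of Proposition \ref{PropCore}.

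Consider a regular point $(t_1,\sigma)$. On $Z$ we have
\[
F=\big(f(t,x,w),\,f(t,\tilde x,\Psi)\big),\quad h(t,x,w)=h(t,\tilde x,\Psi).
\]
Let $u$ have order at least $n+1$. The solution of (\ref{EqJoint}) from $z(t_1)$ with input $w+u$ starts in $Z$, and it stays there by (a). Its output $v_u$ is therefore an input that, applied from $\tilde x(t_1)$, reproduces the output generated by $w+u$ from $x(t_1)$.

By (b), all the Taylor coefficients of $v_u$ at $t_1$ are affine in $u$. Hence $v_u=\tilde w+\Lambda u$, where $\Lambda$ is the linearization of (\ref{EqJoint}). This is a linear filter, so $\sigma\notin\mathcal B$.

Finally, fix a time $t_1$ that occurs in some regular point. Then $(t_1,\sigma)$ is regular outside the zeros of a product of two minors that are not identically zero on $\Sigma$. Lemma \ref{LmNull} applies.\fin

\subsection{Proof of Theorem \ref{ThRank}}\label{AppRank}

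On each connected component of its domain, the differential of $(x(0),w)\mapsto y$ has maximal rank outside a null set. On a small ball around a point of maximal rank, finitely many samples of $y$ define a submersion with the same kernel. It suffices to prove that $\Delta x_i$, or $\Delta w_j$, vanishes on these kernels. The corresponding component is then locally constant on the fibres of the submersion.

Let $\Sigma$ be the vector bundle of the kernels over the ball. A point of $\Sigma$ gives a trajectory $(x,w)$ and a variation $\xi=\Delta x$, $v=\Delta w\in\W^m$, with $\Delta y=0$. Since $x(0)$ is free and $d>n$, the map $(t,\sigma)\mapsto(t,x,j^nw)$ is a submersion wherever the Wronskian of $\W$ is nonzero. The coefficients in (\ref{EqChi}) are therefore defined on a dense open set, and there
\[
v=\chi\xi,\quad\dot\xi=(f_x+f_w\chi)\xi,\quad(h_x+h_w\chi)\xi=0 .
\]
With $z=(x,\xi)$ we obtain a family of type $(2n,\ell)$. Apply Proposition \ref{PropCore}, with $\tW=\W$, at a regular point of this open set.

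The projection of $Z$ on $(t,x,j^\ell w)$ is a submersion, so every element of $K$ is defined on a dense open subset of $Z^\infty$. The rows $R$ with $R\xi=0$ on $Z^\infty$ thus form a subspace over $K$. This subspace has three properties:
\begin{itemize}
\item It contains the rows of $h_x+h_w\chi$.
\item It is $\nabla$-invariant, by (a) and $D(R\xi)=(\nabla R)\xi$.
\item It contains the rows (\ref{EqHess}), by (b) and $D^k\Psi=(\nabla^k\chi)\xi$.
\end{itemize}
Hence it contains $\A$. Under the hypothesis of the theorem, $\xi_i$, or $v_j$, vanishes on an open subset of $\I\times\Sigma$. By analyticity it vanishes everywhere.\fin

\subsection{Proof of Theorem \ref{ThHIV}}\label{AppHIV}

Set $X=N\delta T_U$, $P=\dot V$ and $L=N\delta\lambda$. Then $\dot V=P$ and
\begin{equation}\label{EqHIVred}
\begin{aligned}
\dot X&=L-\rho X-\eta XV,\\
\dot P&=\eta XV-(\delta+c)P-\delta cV .
\end{aligned}
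\end{equation}
For a second trajectory with the same $V$, set $a=\tilde\delta+\tilde c-\delta-c$ and $b=\tilde\delta\tilde c-\delta c$. We obtain
\begin{equation}\label{EqHIVcomp}
\begin{aligned}
\tilde\eta&=\frac{X}{\tilde X}\,\eta+\psi,\qquad\psi=\frac{aP+bV}{\tilde XV},\\
\dot{\tilde X}&=\tilde L-\tilde\rho\tilde X-\eta XV-aP-bV .
\end{aligned}
\end{equation}

Use Lemma \ref{LmNull} as in Appendix \ref{AppRigid}, with $\mathcal Z$ defined by the outputs under consideration and $\mathcal B$ the set where a claimed equality fails. By analyticity, it suffices to prove the equalities near one regular point of each cell $\Sigma\subseteq\mathcal Z$ on which $\pi$ is somewhere a submersion.

The true constants are fixed. By (\ref{EqHIVred}) and (\ref{EqHIVcomp}), the data
\[
z=(X,V,P,\tilde X,\tilde\lambda,\tilde\rho,\tilde\delta,\tilde N,\tilde c),\qquad v=\tilde\eta
\]
form a family of type $(9,0)$. Proposition \ref{PropCore} applies because $d\ge74$. The dynamics are $\dot z=G_0+\eta G_1$, with
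\[
G_1=XV(\partial_P-\partial_X-\partial_{\tilde X}).
\]
By (a), the operators $G_0$ and $G_1$ can be applied to any identity in $z$ that holds on $Z_0$.

We first prove the following property:

$(\dagger)$ If $a'$ and $b'$ depend only on the constants, and $a'(P+X)+b'V=0$ on $Z_0$, then $a'=b'=0$ on $Z_0$.

Suppose that $a'\ne0$ on an open subset of $Z_0$. There $P+X=kV$, with $k=-b'/a'$. Applying $G_0$ and eliminating $X$ gives
\[
L+(\rho-\delta-c-k)P-(\rho k+\delta c)V=0 .
\]
Applying $G_1$ shows that the coefficient of $P$ is zero. So $(\rho k+\delta c)V=L>0$. Applying $G_0$ now gives $P=0$, and then $G_1$ gives $XV=0$, a contradiction. Thus $a'=0$, and $b'=0$ follows.

By (b), the coefficient of $\eta^2$ in $D\tilde\eta$ vanishes on $Z_0$:
\[
G_1\big(X/\tilde X\big)=XV(X-\tilde X)/\tilde X^2=0 .
\]
Hence $\tilde X=X$ and $\tilde\eta=\eta+\psi$. The coefficient of $\eta^2$ in $D^2\tilde\eta$ also vanishes:
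\[
G_1G_1\psi=\frac VX\big(a(P+X)+bV\big)=0 .
\]
By $(\dagger)$, $a=b=0$. This gives $\tilde\eta=\eta$ and $\{\tilde\delta,\tilde c\}=\{\delta,c\}$. Applying $G_0$ to $\tilde X=X$ yields $L-\tilde L=(\rho-\tilde\rho)X$. Applying $G_1$ to this identity yields $\tilde\rho=\rho$, and then $\tilde L=L$. The first statement is proved.

If the second outputs also agree, then
\[
\frac{P+X+cV}{N\delta}=\frac{P+X+\tilde cV}{\tilde N\tilde\delta}
\]
on $Z_0$. By $(\dagger)$, $\tilde N\tilde\delta=N\delta$ and $\tilde c=c$. With the first statement, all the constants agree. So do $T_U=X/(N\delta)$ and $T_I=(P+cV)/(N\delta)$.\fin

\end{document}
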